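# Delete-One Cross-Validation and Model Averaging for Misspecified Cox Models of Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study delete-one cross-validation (CV) for Cox models whose size $d$ may be proportional to the sample size $n$, with no model for the failure or censoring time. Suppose that the predictors are sub-Gaussian, that failure times are continuous, and that positive fractions of subjects fail and complete follow-up. Suppose also that standardized linear combinations of the predictors have bounded densities given a failure time. We show that any fixed number of expected events per variable above one is enough for the partial likelihood estimator to exist and stay bounded with high probability. Deleting a subject then moves it, and the Breslow estimator, by $O_p\{(d+\log n)^{1/2}/n\}$. This answers a question of He et al. (2020), and the threshold of one event per variable cannot be lowered in general.

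We then average $K$ prespecified candidates, with $K$ polynomial in $n$ and bounded total weight. The delete-one weights attain the partial likelihood risk of the best weights up to $n^{o(1)}\min\{(K+\sqrt{Kd})/n,\ n^{-1/2}\}$. Delete-one selection among unpenalized candidates is asymptotically optimal whenever the best loss exceeds $n^{-1+\eta}$ for some $\eta>0$, even if some candidates are correct. Versions for discrete predictors and convex penalties are included.

**Keywords:** Asymptotic Optimality, Censored Data, Cross Validation, Events per Variable, Model Misspecification, Stability, Survival Analysis

## 1. Introduction

Genomic survival studies record far more predictors than failures. When prognostic information is spread over many predictors, a useful Cox model (Cox, 1972) must be large, and it is unlikely to be correctly specified. Conventional advice, based on simulation, asks for ten events per variable (Peduzzi et al., 1995). Even then the dimension is proportional to the sample size, and the classical theory of misspecified Cox regression (Lin and Wei, 1989) does not apply. The analyst must nevertheless choose among such fits or combine them, usually by cross-validation.

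For linear regression, Li (1987) proved the asymptotic optimality of delete-one selection. Hansen and Racine (2012) treated averaging, and Ando and Li (2014, 2017) removed the requirement that the weights sum to one and covered generalized linear models. In proportional dimension, delete-one perturbations are central to the work of El Karoui (2018) and Sur and Candès (2019). Rahnama Rad et al. (2020) and Zou et al. (2024) proved consistency of delete-one CV for penalized generalized linear models under strong convexity. Lei (2025) reviews the role of stability. In these regression problems the fitting criterion is a sum of independent terms, which the partial likelihood is not.

For survival data, Zhang et al. (2022) and Massa and Coolen (2024) studied proportional dimension in correctly specified Cox models with Gaussian predictors, the latter by methods of statistical mechanics. Underwood et al. (2025) obtained constant-factor guarantees for hold-out aggregation under proportional hazards with bounded relative risk. The closest work is He et al. (2020), who introduced a delete-one CV process for averaging misspecified Cox models. Their theory requires each candidate to have fixed size. In their closing section they single out an unresolved problem: how close is a misspecified Cox fit of divergent size to its delete-one version?

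We solve this problem for sizes up to any fixed fraction below one of the expected number of failures, under conditions C1–C4 below. The main obstacle is that the partial likelihood is not uniformly strongly concave on bounded sets, because one subject can dominate every risk set. We obtain curvature on its level sets instead, by comparing the predictors of consecutive failures.

From this stability we derive optimality theorems in partial likelihood risk. They allow polynomially many prespecified candidates and weights of bounded total. For a bounded number of candidates, the cost of choosing the weights is $n^{o(1)}\sqrt d/n$, whereas the estimation error of an unpenalized candidate of polynomial size is at least $n^{-o(1)}d/n$. For selection we obtain a counterpart of Li's theorem over the whole range of sizes. To our knowledge, these are the first such results for Cox regression in proportional dimension.

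Section 2 describes the procedure and Section 3 states the theory. Section 4 treats computation, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Model Averaging with Large Cox Models

### 2.1 Partial Likelihood and Prediction Risk

We observe independent copies $O_i=(X_i,\Delta_i,Z_i)$, $i\in[n]=\{1,\ldots,n\}$, of $O=(X,\Delta,Z)$. Here $X\in[0,\tau]$ is the follow-up time, $\Delta$ is the failure indicator and $Z\in\mathbb R^{p_n}$. The law of $O$ may change with $n$, and $p_n$ is unrestricted.

Put $N(t)=\Delta\mathbf 1(X\le t)$, $Y(t)=\mathbf 1(X\ge t)$, $F(t)=\mathbb EN(t)$ and $F_n(t)=n^{-1}\sum_iN_i(t)$. With $\pi=F(\tau)$, the expected number of failures is $\pi n$. Define

$$s(t,\beta)=\mathbb E\{Y(t)e^{Z^\top\beta}\},\qquad R(\beta,t)=\int_0^t\log s(x,\beta)\,dF(x)-\mathbb E\{N(t)Z^\top\beta\}.$$

Thus $R(\beta,t)$ is the population partial likelihood risk up to time $t$, as in Kong and Nan (2014). At an estimated $\beta$, it measures performance on new subjects. The cumulative baseline hazard that best accompanies $\beta$ in expected likelihood is

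$$\Lambda(t,\beta)=\int_0^t\frac{dF(x)}{s(x,\beta)}.$$

Fix a probability measure $\phi$ on $[0,\tau]$, and set

$$R(\beta)=\int R(\beta,t)\,\phi(dt),\qquad L(\beta)=R(\beta)-R^*,$$

where $R^*$ is any real constant not exceeding $\inf_\beta R(\beta)$. Natural choices are the infimum itself and the risk of the true hazard.

### 2.2 Candidate Cox Models

Candidate $k\in[K_n]$ uses a nonrandom set of $d_k\ge1$ predictors. These sets may overlap, and we write $d=\max_kd_k$. The candidate also has a nonrandom convex penalty $J_k\ge0$ with $J_k(0)=0$. The main case is $J_k=0$.

Among vectors supported on the chosen predictors, $\widehat\beta_k$ minimizes

$$\sum_{j=1}^n\Delta_j\Big[\log\Big\{\frac1n\sum_{i=1}^nY_i(X_j)e^{Z_i^\top\beta}\Big\}-Z_j^\top\beta\Big]+J_k(\beta).$$

It is set to zero if there is no unique minimizer. The Breslow estimator is

$$\widehat\Lambda_k(t)=\sum_{j=1}^n\frac{N_j(t)}{\sum_iY_i(X_j)\exp(Z_i^\top\widehat\beta_k)}.$$

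Removing subject $i$ from all sums, with the penalty unchanged, gives $\widetilde\beta_k^{(-i)}$ and $\widetilde\Lambda_k^{(-i)}$.

### 2.3 Optimal Weights

For $\omega\in\mathbb R^{K_n}$, let

$$\widehat\beta(\omega)=\sum_k\omega_k\widehat\beta_k,\qquad \widetilde u_i(\omega)=\sum_k\omega_kZ_i^\top\widetilde\beta_k^{(-i)},\qquad \widetilde s(t,\omega)=\frac1n\sum_iY_i(t)e^{\widetilde u_i(\omega)}.$$

The CV process and its functional are

$$\mathrm{CV}_n(\omega,t)=\frac1n\sum_iN_i(t)\{\log\widetilde s(X_i,\omega)-\widetilde u_i(\omega)\},\qquad \mathrm{CV}_n(\omega)=\int\mathrm{CV}_n(\omega,t)\,\phi(dt).$$

This is the partial likelihood of the cross-validated linear predictors (Verweij and van Houwelingen, 1993; Dai and Breheny, 2019), and it is convex in $\omega$. As in He et al. (2020), a point mass at $\tau$ gives an end-time criterion and a uniform $\phi$ gives an integrated one.

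Let $\widehat\omega$ minimize $\mathrm{CV}_n$ over a weight set $\Omega_n$. Let $\widehat k$ minimize $\mathrm{CV}_n(e_k)$, where $e_k$ is the $k$th coordinate vector. Survival is predicted by

$$\exp\{-\widetilde\Lambda(t,\widehat\omega)e^{z^\top\widehat\beta(\widehat\omega)}\},\qquad \widetilde\Lambda(t,\omega)=\int_0^t\frac{dF_n(x)}{\widetilde s(x,\omega)}.$$

He et al. (2020) instead average fitted intensities and minimize squared martingale residuals. We avoid that criterion because it need not favor the truth. With unlimited follow-up and no censoring, the true cumulative intensity at failure is a unit exponential variable $U$, and $\mathbb E(1-\omega U)^2$ is smallest at $\omega=1/2$. Our optimality theorems therefore concern a different loss from theirs.

## 3. Theory of Stability and Optimality

Let $\Sigma$ be the covariance matrix of $Z$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $|\omega|_1=\sum_k|\omega_k|$. The conditions involve one arbitrary fixed constant $\kappa\ge2$.

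**C1** $\mathbb EZ=0$, $\Sigma$ is nonsingular, and $\mathbb E\exp(Z^\top v)\le\exp(\kappa\|v\|_\Sigma^2)$ for all $v$.

**C2** $F$ has no atoms, $\pi\ge1/\kappa$, and $\mathbb P(X=\tau)\ge1/\kappa$.

**C3** For $\|v\|_\Sigma=1$ and $F$-almost every $t$, the law of $Z^\top v$ given $(X,\Delta)=(t,1)$ puts mass at most $1-1/\kappa$ on each closed interval of length $1/\kappa$.

**C4** Each candidate satisfies at least one of the following.

- (a) $d_k\le(\pi-1/\kappa)n$, and the conditional laws in C3 have densities bounded by $\kappa$.
- (b) $d_k\le c_0n$, for a sufficiently small $c_0=c_0(\kappa)>0$.
- (c) $d_k\le\kappa n$, and $J_k(\beta)-n\|\beta\|_\Sigma^2/\kappa$ is convex.

**C5** $K_n\le n^\kappa$, the set $\Omega_n$ is a nonempty closed convex subset of $\{|\omega|_1\le\kappa\}$, and $\int F(t)\,\phi(dt)\ge1/\kappa$.

Condition C1 places no bound on the condition number of $\Sigma$ or on the relative risks. Condition C3 says that a failure time does not nearly determine a linear combination of the predictors. No sparsity is assumed, and nothing is assumed about the fitted coefficients or the observed information.

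The density bound in C4(a) holds for Gaussian predictors under a Cox model with bounded baseline cumulative hazard, and under an accelerated failure time model with standard normal errors. In both examples it suffices that the signal variance is bounded and that censoring is conditionally independent, with conditional probability of lasting to $\tau$ bounded below. The law of $Z$ given a failure time is then dominated by a constant multiple of a normal law with covariance comparable to $\Sigma$.

Case (b) admits discrete predictors. Case (c) admits strongly convex penalized fits, such as ridge and elastic net, with more predictors than subjects. Condition C5 covers the simplex, the hypercube $[0,1]^{K_n}$ for bounded $K_n$, and the hypercube with a fixed cap on the total weight.

Throughout, $B,c,C$ are positive constants depending only on $\kappa$, and $n\ge n_0(\kappa)$. Put

$$\varrho_n=\exp\{C\log n/(\log\log n)^{1/2}\}=n^{o(1)},\qquad \delta_n=\frac{K_n+(K_nd)^{1/2}}n.$$

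**Theorem 1** *Under C1–C4, for each $k$ there is an event $\mathcal E_k$ of probability at least $1-e^{-cn}$ on which $\widehat\beta_k$ and all $\widetilde\beta_k^{(-i)}$ exist as unique minimizers and have $\Sigma$-norm at most $B$. For every $i$ and every $q\ge2$,*

$$\Big[\mathbb E\Big\{\mathbf 1(\mathcal E_k)\Big(\|\widehat\beta_k-\widetilde\beta_k^{(-i)}\|_\Sigma+\sup_t|\widehat\Lambda_k(t)-\widetilde\Lambda_k^{(-i)}(t)|\Big)^q\Big\}\Big]^{1/q}\le e^{Cq}\,\frac{(d_k+\log n)^{1/2}}n.$$

**Theorem 2** *(a) Assume C1–C4, $J_k=0$ and $d_k\ge n^\eta$ for a fixed $\eta>0$. Then, for large $n$,*

$$\mathbb E\{\mathbf 1(\mathcal E_k)\|\widehat\beta_k-\widetilde\beta_k^{(-i)}\|_\Sigma^2\}\ge\frac{d_k}{\varrho_nn^2}.$$

*(b) Let $\pi,\eta>0$ with $\pi+\eta\le1$. There are laws with failure probability $\pi$ that satisfy C1–C3 and the density bound of C4(a), under which, with probability tending to one, an unpenalized candidate of size at least $(\pi+2\eta)n$ has no minimizer.*

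**Theorem 3** *Under C1–C5, with probability at least $1-1/n$,*

$$\sup_{|\omega|_1\le\kappa}\ \sup_{t\le\tau}\Big\{|\mathrm{CV}_n(\omega,t)-R(\widehat\beta(\omega),t)|+|\widetilde\Lambda(t,\omega)-\Lambda(t,\widehat\beta(\omega))|\Big\}\le\varrho_nn^{-1/2}.$$

**Theorem 4** *Under C1–C5, with probability at least $1-1/n$,*

$$L(\widehat\beta(\widehat\omega))\le\inf_{\omega\in\Omega_n}L(\widehat\beta(\omega))+\varrho_n\min(\delta_n,n^{-1/2}).$$

*Consequently, if for some $\eta>0$ the infimum exceeds $n^\eta\min(\delta_n,n^{-1/2})$ with probability tending to one, then the ratio of $L(\widehat\beta(\widehat\omega))$ to the infimum tends to one in probability.*

**Theorem 5** *Assume C1–C5 and that all candidates are unpenalized. Suppose that, for some $\eta>0$, $\min_kL(\widehat\beta_k)\ge n^{-1+\eta}$ with probability tending to one. Then*

$$\frac{L(\widehat\beta_{\widehat k})}{\min_kL(\widehat\beta_k)}\to1$$

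*in probability. The condition on the loss holds automatically if $\min_kd_k\ge n^{\eta'}$ for some $\eta'>0$.*

Theorems 1 and 2 determine the delete-one rate of an unpenalized fit of polynomial size, up to $n^{o(1)}$, for every law satisfying the conditions. Theorem 3 does not require the candidates to converge, and in proportional dimension unpenalized candidates do not converge to any deterministic target (Lemma 9).

When $d\le K_n$, the remainder in Theorem 4 has, up to $\varrho_n$, the order of the optimal rate for convex aggregation of fixed regression functions (Tsybakov, 2003). Here the candidates are fitted on the same data as the weights. For comparison, He et al. (2020) require, for their loss and fixed $d$, a minimal risk per subject of larger order than $K_n^2n^{-1/2}$.

## 4. Computation

Once the delete-one predictors are stored, the greedy algorithm of He et al. (2020), which is the Frank–Wolfe method, applies to our criterion. Start from any $\omega^{(0)}\in\Omega_n$. At step $l$, minimize the linear function $\langle\nabla\mathrm{CV}_n(\omega^{(l-1)}),\cdot\rangle$ over $\Omega_n$. Then let $\omega^{(l)}$ minimize $\mathrm{CV}_n$ on the segment from $\omega^{(l-1)}$ to that solution.

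**Theorem 6** *Under C1–C5, with probability at least $1-1/n$, for all $l\ge1$,*

$$L(\widehat\beta(\omega^{(l)}))\le\inf_{\omega\in\Omega_n}L(\widehat\beta(\omega))+\varrho_n\min(\delta_n,n^{-1/2})+\frac{16\kappa^2(\log n)^{4/3}}l.$$

The optimization term depends on neither the number nor the sizes of the candidates.

## 5. Remarks

The threshold of one event per variable concerns existence, stability and validation. It does not say that an unshrunken fit near the threshold predicts well, and our constants deteriorate there. Taking $K_n=1$ and $\Omega_n=[0,1]$ in Theorem 4 shows that CV shrinks such a fit almost optimally. The threshold is sharp over our class of laws, although particular censoring patterns may permit larger models.

The candidate sets must be prespecified or chosen on independent data, so screening on the same sample is not covered. Neither is the full hypercube with $K_n\to\infty$, nor the pure LASSO beyond the sizes allowed in C4(a) and (b). We have not tried to optimize $\varrho_n$.

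## Appendix. Theoretical Proofs

After a linear change of variables, $\Sigma$ is the identity, $\|\cdot\|$ is the Euclidean norm, and each candidate is a subspace. The constants $c,C$ may change between occurrences. Write $\|\xi\|_q=(\mathbb E\|\xi\|^q)^{1/q}$.

Lemmas 1–4 and 9 concern one candidate. In them we drop $k$, identify the subspace with $\mathbb R^d$, and replace $Z$ by its projection. For $I\subset[n]$ and $u_i=Z_i^\top\beta$, put

$$S_j^I(\beta)=\sum_{i\in I}Y_i(X_j)e^{u_i},\qquad w_{ij}^I(\beta)=\frac{Y_i(X_j)e^{u_i}}{S_j^I(\beta)},\qquad \Lambda^I(t,\beta)=\sum_{j\in I}\frac{N_j(t)}{S_j^I(\beta)},$$

$$\ell_I(\beta)=\sum_{j\in I}\Delta_j\{\log(S_j^I/n)-u_j\},\qquad \mu_i^I(\beta)=\sum_{j\in I}\Delta_jw_{ij}^I=e^{u_i}\Lambda^I(X_i,\beta).$$

Let $Q_I=\ell_I+J$. Then $\ell_I(0)\le0$ and $\nabla\ell_I=\sum_{i\in I}Z_i(\mu_i^I-\Delta_i)$. Moreover, $v^\top\nabla^2\ell_Iv$ is the sum, over failures $j$, of the variance of $Z_i^\top v$ under the probabilities $(w_{ij}^I)_i$.

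**Lemma 1** *Under C1–C4 there are $\alpha,\varepsilon>0$, depending only on $\kappa$, and an event $\mathcal E$ of probability at least $1-e^{-cn}$ on which every $I$ with $|I|\ge n-2$ has the following properties.*

*(i) $\sum_{i\in I}(Z_i^\top v)^2\le Cn$ for all unit vectors $v$.*

*(ii) At least $cn$ subjects in $I$ have $X_i=\tau$.*

*(iii) In cases C4(a) and (b), label the failures in $I$ as $1,\ldots,m$ in time order. For every unit $v$, at least $\alpha n$ of the increments $|(Z_{j+1}-Z_j)^\top v|$ exceed $\varepsilon$.*

**Proof** Deleting two subjects destroys at most four increments, so it suffices to treat $I=[n]$ and then reduce the constants. Since $d\le\kappa n$, part (i) is the operator norm bound for independent isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1). Call its constant $C_1$. Hoeffding's inequality gives (ii) and $m-1\ge\{\pi-1/(2\kappa)\}n$.

For (iii) we combine a net with small-ball estimates, in the manner of Litvak et al. (2005). Take $\alpha=1/(8\kappa^2)$ and $\theta\in(0,1)$ with $4C_1\theta^2\le\alpha$. By (i), moving $v$ by at most $\theta\varepsilon$ changes at most $\alpha n$ increments by more than $\varepsilon$. It therefore suffices that each point of a $\theta\varepsilon$-net of the sphere has at least $2\alpha n$ increments above $2\varepsilon$. The net can be chosen with at most $\{3/(\theta\varepsilon)\}^d$ points.

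Condition on all $(X_i,\Delta_i)$. The vectors $Z_1,\ldots,Z_m$ remain independent, and we reveal them in order.

In case (a), each increment is at most $2\varepsilon$ with conditional probability at most $4\kappa\varepsilon$. Since $m-1\ge d+n/(2\kappa)$, a net point that fails has at least $d+n/(4\kappa)$ such increments. For small $\varepsilon$, the probability that some net point fails is at most

$$\{3/(\theta\varepsilon)\}^d\,2^n(4\kappa\varepsilon)^{d+n/(4\kappa)}\le(24\kappa/\theta)^n(4\kappa\varepsilon)^{n/(4\kappa)}\le e^{-n}.$$

In case (b), take $\varepsilon=1/(4\kappa)$. By C3, the number of increments above $2\varepsilon$ dominates a binomial variable with mean at least $4\alpha n$. It is below $2\alpha n$ with probability at most $e^{-\alpha n/2}$. For small $c_0$ the net has at most $e^{\alpha n/4}$ points, and a union bound finishes the proof. ∎

On $\mathcal E$, Jensen's inequality over the subjects in (ii), together with (i), gives

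$$S_j^I(\beta)\ge cn\exp(-C\|\beta\|).\tag{1}$$

**Lemma 2** *On $\mathcal E$, for $|I|\ge n-2$, the function $Q_I$ has a unique minimizer. Its norm is at most $B$, and $\ell_I\le0$ there. Moreover, $Q_I-cn\|\cdot\|^2$ is convex on $\mathcal S_I=\{\beta:\ell_I(\beta)\le n\}$.*

**Proof** Any minimizer satisfies $\ell_I\le Q_I\le Q_I(0)\le0$.

In case C4(c), the penalty supplies strong convexity and $J(\beta)\ge n\|\beta\|^2/\kappa$. By (1) we have $\mu_i^I(0)\le C$, so (i) gives $\|\nabla\ell_I(0)\|\le Cn$. Convexity of $\ell_I$ then bounds the minimizer. Now consider cases (a) and (b).

*Growth.* Let $h=\lfloor\eta n\rfloor$, with $\eta\le\alpha/8$ to be chosen. Divide the failures into consecutive blocks $\mathcal B_1,\ldots,\mathcal B_g$ of size $h$, followed by fewer than $h$ others. Let $a_l$ be the mean of $u_i$ on $\mathcal B_l$.

For numbers $x_i$ with average zero, the inequality $e^{x_+}\le1+e^x$ gives $\operatorname{ave}e^{(x_i)_+}\le2\operatorname{ave}e^{x_i}$. Jensen's inequality then yields

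$$\log\operatorname{ave}e^{x_i}\ge\tfrac12\operatorname{ave}|x_i|-\log2.$$

All of $\mathcal B_{l+1}$ is at risk at each failure $j\in\mathcal B_l$. Hence

$$\log(S_j^I/n)\ge\log\frac h{2n}+a_{l+1}+\frac1{2h}\sum_{i\in\mathcal B_{l+1}}|u_i-a_{l+1}|.$$

Subtract $u_j$ and sum over $j\in\mathcal B_l$ and $l<g$. The block means telescope to $h(a_g-a_1)$. For the remaining failures, of which there are fewer than $2h$, use (1). By (i), the sum of $|u_i|$ over any $2h$ subjects is at most $C\sqrt\eta\,n\|\beta\|$. Thus, with $C$ independent of $\eta$,

$$\ell_I(\beta)\ge\frac12\sum_{l=2}^g\sum_{i\in\mathcal B_l}|u_i-a_l|-C\sqrt\eta\,n\|\beta\|-C_\eta n.$$

The double sum is at least half the sum of $|u_{j+1}-u_j|$ over consecutive pairs lying within one of $\mathcal B_2,\ldots,\mathcal B_g$. These pairs omit at most $2h+g\le\alpha n/2$ increments. By (iii), the double sum is at least $\alpha\varepsilon n\|\beta\|/4$. Choosing $\eta$ small gives

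$$\ell_I(\beta)\ge cn\|\beta\|-Cn.$$

So a minimizer exists, and $\mathcal S_I$ lies in a ball of radius $B$.

*Curvature.* Let $\beta\in\mathcal S_I$, and now put $h=\lfloor\alpha n/8\rfloor$. By (1), $S_j^I\ge c_1n$ for a constant $c_1$. The numbers $\log\{S_j^I/(c_1n)\}$ are nonnegative and nonincreasing in $j$. Their sum over failures is

$$\ell_I(\beta)+\sum_{j\le m}u_j+m\log(1/c_1)\le Cn.$$

Therefore $S_j^I\le Cn$ for all $j\ge h$.

By (i), at most $\alpha n/8$ subjects have $u_i<-C_2$, for a large constant $C_2$. Fix a unit $v$. By (iii), at least $\alpha n/2$ indices $i\ge2h$ have an increment above $\varepsilon$ and satisfy $u_i,u_{i+1}\ge-C_2$.

For $h\le j<2h$, both members of each such pair have probability at least $c/n$ under $w_{\cdot j}^I$. The squared distances of $Z_i^\top v$ and $Z_{i+1}^\top v$ from any point sum to at least $\varepsilon^2/2$, and each subject belongs to at most two pairs. The variance at each of these $h$ failures is therefore at least $c$. Hence $v^\top\nabla^2\ell_Iv\ge cn$ on the convex set $\mathcal S_I$, which also gives uniqueness. ∎

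On the whole sample space, define $b^I$ to be the minimizer of $Q_I$ when it is unique and has norm at most $B$, and zero otherwise. It depends only on $(O_i)_{i\in I}$, and it agrees with the corresponding estimator on $\mathcal E$. Put $Z_*=1+\max_i\|Z_i\|$. By (i), $Z_*\le C\sqrt n$ on $\mathcal E$.

**Lemma 3** *Let $|I|\ge n-1$, $i\in I$, $I'=I\setminus\{i\}$ and $\Gamma_i=1+\exp(Z_i^\top b^{I'})$. On $\mathcal E$,*

$$\|b^I-b^{I'}\|\le C\Gamma_iZ_*/n,\qquad \mu_i^I(b^I)\le C\Gamma_i.$$

**Proof** Write $b=b^I$, $b'=b^{I'}$ and $\ell_I-\ell_{I'}=G+H$, where

$$G(\beta)=\sum_{j\in I'}\Delta_j\log\{1+Y_i(X_j)e^{u_i}/S_j^{I'}\},\qquad H(\beta)=\Delta_i\{\log(S_i^I/n)-u_i\}.$$

On the ball of radius $B$, inequality (1) gives $0\le G\le Ce^{u_i}$ and $\|\nabla G\|\le CZ_*e^{u_i}$. The function $H$ is $2Z_*$-Lipschitz with $|H(0)|\le C$, so $|H|\le C\sqrt n$ on that ball.

Suppose first that $b'\notin\mathcal S_I$. Then $n<\ell_I(b')\le C\Gamma_i+C\sqrt n$, so $\Gamma_i\ge cn$. The first claim follows from $\|b-b'\|\le2B$.

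Suppose next that $b'\in\mathcal S_I$. Since $b'$ minimizes $Q_{I'}$, the vector $\nabla(G+H)(b')$ is a subgradient of $Q_I$ at $b'$. Lemma 2 gives

$$cn\|b-b'\|^2\le Q_I(b')-Q_I(b)\le C\Gamma_iZ_*\|b-b'\|,$$

which is again the first claim.

For the second claim, note that $\ell_{I'}(b)\le\ell_I(b)-H(b)\le C\sqrt n$, so $b\in\mathcal S_{I'}$. Lemma 2 and $Q_I(b)\le Q_I(b')$ give

$$cn\|b-b'\|^2\le Q_{I'}(b)-Q_{I'}(b')\le G(b')-G(b)+2Z_*\|b-b'\|.$$

Hence $G(b)\le G(b')+Z_*^2/(cn)\le C\Gamma_i$. Finally, $G=-\sum_{j\in I'}\Delta_j\log(1-w_{ij}^I)$, so $\mu_i^I\le1+G$. ∎

**Lemma 4** *Let $I=[n]$, let $I'$ be either $I$ or $I\setminus\{i\}$, and let $\|\beta\|,\|\beta'\|\le B$. On $\mathcal E$,*

$$\sup_t|\Lambda^I(t,\beta)-\Lambda^{I'}(t,\beta')|\le\frac C{\sqrt n}\{\|\mu^I(\beta)\|+\|\mu^{I'}(\beta')\|\}\|\beta-\beta'\|+\frac Cn(1+e^{Z_i^\top\beta'}).$$

*The last term is absent when $I'=I$.*

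**Proof** Put $x_l=|Z_l^\top(\beta-\beta')|$. The functions $\log S_j^I$ and $\log S_j^{I'}$ are convex, and $S_j^I\ge S_j^{I'}$. Hence

$$-\sum_{l\in I'}w_{lj}^{I'}(\beta')x_l\le\log\frac{S_j^I(\beta)}{S_j^{I'}(\beta')}\le\sum_{l\in I}w_{lj}^I(\beta)x_l+\log\frac{S_j^I(\beta')}{S_j^{I'}(\beta')}.$$

By (1), $|1/S_j^I(\beta)-1/S_j^{I'}(\beta')|$ is at most $C/n$ times the absolute value of the middle term. Sum over the failures in $I'$, and apply the Cauchy–Schwarz inequality and (i). When $I'\ne I$, the last logarithms sum to $G(\beta')\le Ce^{Z_i^\top\beta'}$, and the failure of subject $i$ contributes at most $C/n$. ∎

By independence and C1, $\|\Gamma_i\|_q\le e^{Cq}$. The tail bound $\mathbb P\{\|Z_i\|^2>C(d+x)\}\le e^{-x}$ (Hsu et al., 2012) gives $\|Z_*\|_q\le C(d+\log n+q)^{1/2}$. Lemma 3 and Hölder's inequality therefore give, for all $q\ge2$,

$$\|\mathbf 1(\mathcal E)(b^I-b^{I'})\|_q\le e^{Cq}\frac{(d+\log n)^{1/2}}n,\qquad \|\mathbf 1(\mathcal E)\mu_i^I(b^I)\|_q\le e^{Cq}.\tag{2}$$

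We also use a consequence of Burkholder's (1988) inequality. For martingale differences $\xi_j$ in a Hilbert space and $q\ge2$,

$$\Big\|\sum_j\xi_j\Big\|_q\le q\Big(\sum_j\|\xi_j\|_q^2\Big)^{1/2}.\tag{3}$$

The next lemma is a vector form of the dyadic argument of Bousquet et al. (2020), which Yuan and Li (2023) extended to moment stability. Let $\mathbb E_j$ integrate out $O_j$.

**Lemma 5** *Let $\xi_1,\ldots,\xi_n$ be vector-valued functions of the sample. Suppose that $\mathbb E_i\xi_i=0$, $\|\xi_i\|_q\le a_0$, and $\|\xi_i-\mathbb E_j\xi_i\|_q\le a_1$ for $j\ne i$. Then*

$$\Big\|\frac1n\sum_i\xi_i\Big\|_q\le C(qa_0n^{-1/2}+q^2a_1\log n).$$

**Proof** Pad with zeros so that $n=2^g$. Let $\xi_i^l$ be $\xi_i$ with the other members of its dyadic block of size $2^l$ integrated out. The $\xi_i^g$ are independent and centered, so by (3) their sum has norm at most $q\sqrt n\,a_0$.

The difference $\xi_i^l-\xi_i^{l+1}$ is a sum of $2^l$ martingale differences, one for each $j$ in the sibling block. Each is a conditional expectation of $\xi_i-\mathbb E_j\xi_i$. Thus $\|\xi_i^l-\xi_i^{l+1}\|_q\le q2^{l/2}a_1$.

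Within a block of size $2^l$, these differences are independent and centered given the observations outside the block. Their sum therefore has norm at most $q^22^la_1$. Summing over blocks and over $l<g$ proves the claim. ∎

In Lemmas 6–9 and the proofs of Theorems 2–6, fix

$$q=\log n/(\log\log n)^{1/2},\qquad M=(\log n)^{2/3},\qquad \gamma=\sqrt d/n\le Cn^{-1/2}.$$

The symbol $\varrho$ denotes $e^{Cq}$ with a changing constant $C$. "With high probability" means with probability at least $1-n^{-A}$ for every fixed $A$ and $n\ge n_0(\kappa,A)$. Polynomially many such events can be intersected. By Markov's inequality, $\|\xi\|_q\le\varrho a$ implies $\|\xi\|\le\varrho a$ with high probability, because $q^2/\log n\to\infty$.

Abbreviate $b_k=b_k^{[n]}$, and use the superscript $(-i)$ for $I=[n]\setminus\{i\}$. With high probability all of these statistics equal the actual estimators. Since they are bounded and $\mathbb P(\mathcal E_k^c)\le e^{-cn}$, inequality (2) gives

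$$\|b_k^I-b_k^{I\setminus\{j\}}\|_{2q}\le\varrho\gamma\qquad(|I|\ge n-1,\ j\in I).\tag{4}$$

Let $\mathbb E_0$ integrate out a new observation $O$ that is independent of the sample.

**Lemma 6** *Assume C1–C5. Let $\Phi^I(z)$ be a vector-valued function determined by $(O_i)_{i\in I}$. Suppose that, for $|I|\ge n-1$ and $j\in I$,*

$$\|\Phi^I(Z)\|_{2q}\le\varrho a_0,\qquad \|\Phi^I(Z)-\Phi^{I\setminus\{j\}}(Z)\|_{2q}\le\varrho a_1.$$

*Then with high probability, for all $|\omega|_1\le\kappa$, all $t$, and $\psi=Y(t)$ or $N(t)$,*

$$\Big\|\frac1n\sum_i\psi_i\Phi^{(-i)}(Z_i)e^{\widetilde u_i(\omega)}-\mathbb E_0\{\psi\,\Phi^{[n]}(Z)e^{Z^\top\widehat\beta(\omega)}\}\Big\|\le\varrho(a_0n^{-1/2}+a_1).$$

*The same holds if the candidates are replaced by nonrandom vectors of norm at most $B$.*

**Proof** Only (4) and $\|b_k^I\|\le B$ will be used, which gives the last assertion. Let $x_k^I(z)$ be $z^\top b_k^I$ truncated to $[-M,M]$. We first use these truncated predictors in the exponents.

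Fix $\psi$ and indices $k_1,\ldots,k_r$ with $r\ge0$, and put

$$f^I(O)=\psi\,\Phi^I(Z)\prod_{l=1}^rx_{k_l}^I(Z).$$

By C1, (4) and Hölder's inequality,

$$\|f^I(O)\|_q\le\varrho M^ra_0,\qquad \|f^I(O)-f^{I\setminus\{j\}}(O)\|_q\le\varrho(2M)^r(a_1+a_0\gamma),$$

where $\varrho$ does not depend on $r$.

Apply Lemma 5 to $\xi_i=f^{(-i)}(O_i)-\mathbb E_0f^{(-i)}(O)$. Its stability hypothesis follows by comparison with the version that also omits $O_j$. Replacing $\mathbb E_0f^{(-i)}$ by $\mathbb E_0f^{[n]}$ costs at most the second bound above. We obtain

$$\Big\|\frac1n\sum_if^{(-i)}(O_i)-\mathbb E_0f^{[n]}(O)\Big\|_q\le\varrho(2M)^r(a_0n^{-1/2}+a_1).$$

Taking the maximum over the $K_n^r$ choices of indices multiplies this bound by at most $K_n^{r/q}$. Now expand $\exp(\sum_k\omega_kx_k^I)$ in its power series. The supremum of the error over $|\omega|_1\le\kappa$ has $L_q$ norm at most

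$$\varrho(a_0n^{-1/2}+a_1)\sum_{r\ge0}\frac{(2\kappa MK_n^{1/q})^r}{r!}.$$

The series is at most $e^q$, since $MK_n^{1/q}=(\log n)^{2/3+o(1)}=o(q)$. This proves the truncated claim for fixed $\psi$.

To vary $t$, choose $O(n^2)$ grid points, including $0$ and $\tau$, such that $X$ falls in each open gap with probability at most $n^{-2}$. The claim holds at all grid points. With high probability, no gap contains more than $\log n$ observations, and both $\max_i\|\Phi^{(-i)}(Z_i)\|$ and $\{\mathbb E_0\|\Phi^{[n]}(Z)\|^2\}^{1/2}$ are at most $\varrho a_0$. For $t$ in a gap, compare $Y(t)$ with its value at the right endpoint and $N(t)$ with its value at the left endpoint. Both the sample and population terms change by at most $\varrho a_0/n$, because $e^{\kappa M}\le\varrho$.

Finally, for any one subject, the probability that some predictor is truncated is at most $2K_ne^{-cM^2}$, which is smaller than every power of $1/n$. Thus, with high probability,

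$$\max_{i,k}|Z_i^\top b_k^{(-i)}|\le M.\tag{5}$$

By Hölder's inequality and C1, removing the truncation changes the population term by at most $a_0/n$. ∎

**Lemma 7** *Assume C1–C5, and put $D(\omega,t)=\mathrm{CV}_n(\omega,t)-R(\widehat\beta(\omega),t)$. With high probability, for all $t$ and all $|\omega|_1,|\omega'|_1\le\kappa$,*

$$|D(\omega,t)-D(\omega',t)|\le\varrho\min\{n^{-1/2},\ \delta_n^{1/2}\|\widehat\beta(\omega)-\widehat\beta(\omega')\|+\delta_n\}.$$

**Proof** Lemma 6 with $\Phi=1$ and the Dvoretzky–Kiefer–Wolfowitz inequality give

$$\sup_{t,\omega}|\widetilde s(t,\omega)-s(t,\widehat\beta(\omega))|+\sup_t|F_n(t)-F(t)|\le\varrho n^{-1/2}.\tag{6}$$

For $|\theta|_1\le2\kappa$, define

$$e(\theta)=\sup_{\psi,\omega}\Big|\frac1n\sum_i\psi_i\widetilde u_i(\theta)e^{\widetilde u_i(\omega)}-\mathbb E_0\{\psi\,Z^\top\widehat\beta(\theta)e^{Z^\top\widehat\beta(\omega)}\}\Big|.$$

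Lemma 6 with $\Phi^I(z)=z^\top b_k^I$, applied for each $k$, gives $e(\theta)\le\varrho n^{-1/2}$.

For a localized bound, let $A^I$ be the matrix with columns $(b_k^I,\delta_n^{1/2}e_k)\in\mathbb R^{p_n+K_n}$, and let $\Pi^I$ project onto its column space. Every singular value of $A^I$ is at least $\delta_n^{1/2}$. For two such matrices $A,A'$, with $A^+$ the pseudoinverse,

$$(1-\Pi')\Pi=(1-\Pi')(A-A')A^+,\qquad \Pi-\Pi'=(1-\Pi')\Pi-\Pi'(1-\Pi).$$

Hence $\|\Pi-\Pi'\|_{\rm F}\le2\delta_n^{-1/2}\|A-A'\|_{\rm F}$ in Frobenius norm.

Take $\Phi^I(z)=\Pi^I(z,0)$. For a fixed matrix $U$, condition C1 and Minkowski's inequality give $\|UZ\|_{2q}\le C\sqrt q\,\|U\|_{\rm F}$. By (4) and $\sqrt{K_n}\,\gamma\le\delta_n$, Lemma 6 applies with $a_0=\sqrt{K_n}$ and $a_1=\delta_n^{1/2}$. Its bound is then $\varrho\delta_n^{1/2}$.

Write $A=A^{[n]}$. We have

$$Z^\top\widehat\beta(\theta)=(A\theta)^\top\Phi^{[n]}(Z),\qquad \widetilde u_i(\theta)=(A^{(-i)}\theta)^\top\Phi^{(-i)}(Z_i).$$

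With high probability, replacing $A^{(-i)}$ by $A$ changes the second expression by at most $\varrho\gamma\sqrt{K_n}\le\varrho\delta_n$, for all $i$ and $\theta$. Also $e^{\widetilde u_i(\omega)}\le\varrho$ by (5), and $\|A\theta\|\le\|\widehat\beta(\theta)\|+2\kappa\delta_n^{1/2}$. Therefore

$$e(\theta)\le\varrho\{\delta_n^{1/2}\|\widehat\beta(\theta)\|+\delta_n\}.$$

Let a dot denote the derivative in $\omega$ along $\theta$, and write $s=s(\cdot,\widehat\beta(\omega))$. Then

$$\dot D=\int_0^t\Big(\frac{\dot{\widetilde s}}{\widetilde s}-\frac{\dot s}s\Big)dF_n+\int_0^t\frac{\dot s}s\,d(F_n-F)-\Big[\frac1n\sum_iN_i(t)\widetilde u_i(\theta)-\mathbb E_0\{N(t)Z^\top\widehat\beta(\theta)\}\Big].$$

By C1 and C2, $s$ is monotone in time and $c\le s\le C$. The supremum and total variation of $\dot s$ are at most $C\|\widehat\beta(\theta)\|$. Using (6), and integrating the second term by parts, we find

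$$|\dot D|\le Ce(\theta)+\varrho n^{-1/2}\|\widehat\beta(\theta)\|.$$

Take $\theta=\omega-\omega'$ and integrate along the segment. Both claimed bounds follow, since $\|\widehat\beta(\theta)\|\le2\kappa B$ and $\delta_n\ge1/n$. ∎

**Lemma 8** *Under C1–C3 and C5, $R-c\|\cdot\|^2$ is convex on $\{\|\beta\|\le\kappa B\}$.*

**Proof** For a unit vector $v$,

$$v^\top\nabla^2R(\beta,t)v=\int_0^t\min_a\frac{\mathbb E\{Y(x)e^{Z^\top\beta}(Z^\top v-a)^2\}}{s(x,\beta)}\,dF(x).$$

If $F(x)\le\pi/2$, then by C3 the event $\{X\ge x,\ |Z^\top v-a|>1/(2\kappa)\}$ has probability at least $\pi/(2\kappa)$. By C1, $\mathbb P(Z^\top\beta<-C)\le\pi/(4\kappa)$ and $s\le C$. So the integrand is at least $c$ for such $x$, and the integral is at least $c\min\{F(t),\pi/2\}\ge cF(t)/2$. Integrate with respect to $\phi$. ∎

**Lemma 9** *Assume C1–C4 for an unpenalized candidate of size $d$. For any nonrandom $\beta^*$ in its subspace with $\|\beta^*\|\le B$, with high probability,*

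$$d\le\varrho\,(n\|\widehat\beta-\beta^*\|^2+1).$$

**Proof** Put $\Lambda^*=\Lambda(\cdot,\beta^*)$, so that $\Lambda^*\le CF$. Let $\mu_i^*=e^{Z_i^\top\beta^*}\Lambda^*(X_i)$ and $\zeta_i=Z_i(\mu_i^*-\Delta_i)$. We bound $\|\sum_i\zeta_i\|$ from both sides.

*Lower bound.* For a unit $v$ and $\eta\le\pi$, the event

$$\{\Delta=1,\ F(X)\le\eta,\ |Z^\top v|>1/(2\kappa)\}$$

has probability at least $\eta/\kappa$. On it, $\mu^*\le1/2$ unless $e^{Z^\top\beta^*}>c/\eta$, which has probability at most $C\eta^2$. A small constant $\eta$ therefore gives $\mathbb E(v^\top\zeta_i)^2\ge c$. Since $\|\mathbb E\zeta_i\|\le C$, the centered vectors $\bar\zeta_i$ satisfy $\mathbb E\|\bar\zeta_i\|^2\ge cd-C$.

By C1, $\|v^\top\bar\zeta_i\|_{2q}\le\varrho$ and $\|\bar\zeta_i\|_{2q}\le\varrho\sqrt d$. Put $T_i=\sum_{l\le i}\bar\zeta_l$, so that $\|T_i\|_q\le\varrho\sqrt{nd}$ by (3). The variable $\|T_n\|^2-\mathbb E\|T_n\|^2$ is the sum of the martingale differences

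$$\|\bar\zeta_i\|^2-\mathbb E\|\bar\zeta_i\|^2+2\bar\zeta_i^\top T_{i-1},$$

each with $L_q$ norm at most $\varrho\sqrt{nd}$. By (3), with high probability $\|T_n\|^2\ge cnd-\varrho n\sqrt d$. The component of $T_n$ along the fixed vector $\mathbb E\zeta_i$ is at most $\varrho\sqrt n$. Projecting orthogonally to that vector gives

$$\Big\|\sum_i\zeta_i\Big\|^2\ge cnd-\varrho n.\tag{7}$$

*Upper bound.* Write $\widehat\mu_i=\mu_i^{[n]}(\widehat\beta)$. With high probability, $\widehat\Lambda\le C$ by (1), and all $\widehat\mu_i$ and $e^{Z_i^\top\beta^*}$ are at most $\varrho$ by (2) and C1. Hence

$$|\widehat\mu_i-\mu_i^*|\le\varrho|Z_i^\top(\widehat\beta-\beta^*)|+\varrho\sup_t|\widehat\Lambda(t)-\Lambda^*(t)|.$$

Lemma 4 bounds $\widehat\Lambda-\Lambda^{[n]}(\cdot,\beta^*)$ by $\varrho\|\widehat\beta-\beta^*\|$. Inequality (6) for the single nonrandom candidate $\beta^*$, followed by integration by parts, bounds $\Lambda^{[n]}(\cdot,\beta^*)-\Lambda^*$ by $\varrho n^{-1/2}$.

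The score equation is $\sum_iZ_i(\widehat\mu_i-\Delta_i)=0$. Together with Lemma 1(i), it gives

$$\Big\|\sum_i\zeta_i\Big\|\le C\sqrt n\,\|\widehat\mu-\mu^*\|\le\varrho(n\|\widehat\beta-\beta^*\|+\sqrt n).$$

Comparison with (7) proves the lemma. ∎

**Proof of Theorem 1** Lemmas 1 and 2 give existence, uniqueness and boundedness. The coefficient bound is the first part of (2). For the Breslow estimator, apply Lemma 4 with $\beta=b^I$ and $\beta'=b^{I'}$. By (2) and Minkowski's inequality, $n^{-1/2}\|\mu^I(b^I)\|$ and $n^{-1/2}\|\mu^{I'}(b^{I'})\|$, restricted to $\mathcal E$, have $L_{2q}$ norms at most $e^{Cq}$ for every $q\ge2$. Hölder's inequality completes the proof. ∎

**Proof of Theorem 2** (a) Apply Lemma 9 with $\beta^*=\mathbb Eb_k$. Since $d_k\ge n^\eta$, it gives $\mathbb E\|b_k-\mathbb Eb_k\|^2\ge d_k/(\varrho n)$ for large $n$. By the Efron–Stein inequality, the left side is at most

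$$\sum_i\mathbb E\|b_k-\mathbb E_ib_k\|^2\le\sum_i\mathbb E\|b_k-b_k^{(-i)}\|^2.$$

The $n$ summands are equal, and $\mathcal E_k^c$ contributes at most $4B^2e^{-cn}$ to each.

(b) Let $Z$ be standard normal and independent of $(X,\Delta)$. A subject fails at a uniform time in $(0,\tau)$ with probability $\pi$, is censored at $\tau$ with probability $\eta$, and is otherwise censored at zero. The stated conditions hold for a suitable $\kappa$.

With probability tending to one, at most $(\pi+2\eta)n$ subjects have $X_i>0$. Their predictors in the candidate are then linearly independent, so some $v$ in the candidate satisfies $Z_i^\top v=-X_i$ for all of them. Each failing subject has the strictly largest value of $Z_i^\top v$ in its risk set, which also contains subjects censored at $\tau$. Thus $\ell_{[n]}(\beta+av)$ is strictly decreasing in $a$ for every $\beta$. ∎

**Proof of Theorem 3** The functions $\log s$ and $1/s$ are bounded and monotone in time, uniformly over $|\omega|_1\le\kappa$. Inequality (6) and integration by parts therefore bound both $D(0,t)$ and $\widetilde\Lambda(t,\omega)-\Lambda(t,\widehat\beta(\omega))$ by $\varrho n^{-1/2}$. Now apply Lemma 7 with $\omega'=0$. ∎

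**Proof of Theorem 4** Let $\omega^\circ$ minimize $R(\widehat\beta(\cdot))$ over $\Omega_n$. Consider any $\omega\in\Omega_n$ with $\mathrm{CV}_n(\omega)\le\min_{\Omega_n}\mathrm{CV}_n+a$, and put $x=R(\widehat\beta(\omega))-R(\widehat\beta(\omega^\circ))$.

The set $\widehat\beta(\Omega_n)$ is convex and lies in the ball of radius $\kappa B$. Lemma 8 therefore gives $x\ge c\|\widehat\beta(\omega)-\widehat\beta(\omega^\circ)\|^2$. Integrating Lemma 7 with respect to $\phi$ gives

$$x\le a+\varrho\min\{n^{-1/2},\ (\delta_nx)^{1/2}+\delta_n\}.$$

Consequently,

$$x\le2a+\varrho\min(\delta_n,n^{-1/2}).\tag{8}$$

Take $\omega=\widehat\omega$ and $a=0$. The ratio statement follows because $\varrho_n=n^{o(1)}$. ∎

**Proof of Theorem 5** Write $L_k=L(\widehat\beta_k)$. Let $\beta_k^*$ minimize $R$ over the ball of radius $B$ in the $k$th subspace. Lemma 8 gives $L_k\ge c\|\widehat\beta_k-\beta_k^*\|^2$. By Lemma 9, with high probability,

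$$d_k\le\varrho(nL_k+1)\quad\text{for all }k.\tag{9}$$

Since $L\ge0$, Lemma 8 applied at a midpoint also gives $\|\widehat\beta_k-\widehat\beta_l\|^2\le C(L_k+L_l)$.

Apply Lemma 7 separately to every pair of candidates $\{k,l\}$. For such a pair, $\delta_n$ is replaced by a number at most $4\max(d_k,d_l)^{1/2}/n$.

Put $x=nL_{\widehat k}+1$ and $x^\circ=n\min_kL_k+1$. For the pair formed by $\widehat k$ and a best candidate, both sizes are at most $\varrho x$ by (9). The definition of $\widehat k$ then gives

$$x-x^\circ\le\varrho(x^{1/4}x^{1/2}+x^{1/2}).$$

Thus $0\le1-x^\circ/x\le\varrho(x^\circ)^{-1/4}$. When $x^\circ\ge n^\eta$, this implies $(x-1)/(x^\circ-1)\to1$. The final assertion of the theorem follows from (9). ∎

**Proof of Theorem 6** Suppose a convex function on a compact convex set has second derivative at most $C_f$ along every segment parametrized by $[0,1]$. Then its Frank–Wolfe iterates with line search have error at most $2C_f/(l+2)$ (Jaggi, 2013, Theorem 1).

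Along $\theta=\omega-\omega'$, the second derivative of $\mathrm{CV}_n$ is a weighted sum of risk-set variances of $\widetilde u_i(\theta)$, with total weight at most one. By (5), it is at most $4\kappa^2M^2$. Apply (8) with $a=8\kappa^2M^2/l$. ∎
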